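# Time-Varying Kernelized Bandits under Arbitrary Variation Norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** In time-varying kernelized bandits, the drift of the reward function is limited by a budget measured in some function norm. Matching regret bounds are known only for particular kernels and norms. The lower bounds come from cutting the horizon into blocks and adding up stationary bounds. We determine the power of this technique for every kernel and every norm, and more generally for every symmetric convex function class. It yields a lower bound of order $T\rho$, where $\rho$ is an explicit modulus. When the learner is scored on its recommendations, we show that $T\rho$ is always the minimax rate, up to logarithms. When it is scored on its queries, the regret is at most $\widetilde O(T\rho^{3/4})$ plus a stationary term. This exponent is sharp: we construct kernels and norms that attain it, although no block argument gives more than $\widetilde O(T\rho)$. For non-degenerate Hilbertian norms, the gap disappears if the timing of the drift is known. For the Matérn kernel, we evaluate $\rho$ under $L^p$, Hölder and Sobolev variation.

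## 1 Introduction

In time-varying kernelized bandits, a learner makes one noisy query to each of the functions $f_1,\dots,f_T$. These lie in a ball of a reproducing kernel Hilbert space (RKHS) and satisfy
$$\sum_{t=1}^{T-1}\|f_{t+1}-f_t\|_\dagger\le\Delta .\tag{1}$$
The norm $\|\cdot\|_\dagger$ is a modeling choice. The $L^1$ norm makes local changes cheap, the $\ell_\infty$ norm ignores their width, and a Sobolev norm makes only smooth changes cheap. We ask how this choice determines the optimal regret.

**Existing Bounds.** Cai and Scarlett (2025) gave lower bounds for the Matérn kernel under the $\ell_\infty$ and RKHS norms. They use a *block argument*: divide time into blocks, place a hard stationary problem in each, and shrink the functions until (1) holds. Iwazaki and Takeno (2024) independently obtained the $\ell_\infty$ bound and proved it tight. For the RKHS norm, Cai and Scarlett left open whether the remaining gap lies with the algorithms or with the lower bound.

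Behind that question is a more general one: *does the best block argument always give the true cost of non-stationarity?*

**Contributions.** We answer this question. The answer depends on the performance criterion, as summarized in Table 1.

- For *tracking regret*, where the learner recommends a point in each round and may query elsewhere, the answer is **yes for every class and every norm** (Theorem 1).
- For *cumulative regret*, the answer is **no**. We find the exact worst-case loss, which is the power $3/4$ in the per-round regret due to drift (Theorems 2 and 4).
- For an RKHS ball with variation in a second Hilbertian norm, the answer is again **yes**, provided that the learner knows how the budget is spread over time (Theorem 3).

| Criterion | Class and norm | Lower bound | Upper bound |
|---|---|---|---|
| Tracking | Arbitrary | $T\rho$ | $T\rho$ |
| Cumulative | Arbitrary | $T\rho$ always; $T\rho_1^{3/4}$ in some cases | $T(\rho_0^{2/3}+\rho_1^{3/4})$ |
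| Cumulative, known schedule | Hilbertian, non-degenerate | $T\rho$ | $T\rho$ |

*Table 1: Our bounds, up to logarithms. The stationary modulus $\rho_0$, the drift modulus $\rho_1$ and their maximum $\rho$ are defined in (3).*

## 2 Related Work

**Variation Budgets.** Block arguments are used for finitely many arms by Besbes et al. (2014) and for linear bandits by Cheung et al. (2022). Chen et al. (2019) study $L_{p,q}$ variation for strongly convex losses. Hong et al. (2023) give an upper bound for general kernels under $\ell_\infty$ variation that does not require knowing $\Delta$.

**General Kernels and Classes.** Stationary Matérn lower bounds are due to Scarlett et al. (2017), and Ma and Scarlett (2026) give near-optimal ones for general kernels. Iwazaki (2026) and Zhang et al. (2026) treat adversarial kernel bandits, and Foster et al. (2022) treat general adversarial decision making. These works compete with a fixed action. Scoring one action while querying another was studied by Avner et al. (2012).

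**Techniques We Build On.** Our modulus and Lemma 1 come from the theory of linear estimation over convex classes (Donoho, 1994). We combine robust means with random designs as in Camilleri et al. (2021). Our telescoping estimators are modeled on sparse grids (Smolyak, 1963) and multilevel Monte Carlo (Giles, 2008). Theorem 3 also uses the layering of Auer (2002) and Valko et al. (2013), and the design argument of Kiefer and Wolfowitz (1960). Theorem 4 uses actions that are informative but costly, as in sparse linear bandits (Hao et al., 2020).

## 3 Problem Setup

Let $\mathcal F$ be a symmetric convex class of functions bounded by $1$. The main example is the unit ball of an RKHS with $k(x,x)\le1$. Let $\|\cdot\|_\dagger$ be a seminorm, possibly taking the value $+\infty$. A sequence $f_t\in\mathcal F$ satisfying (1) is fixed in advance, with $\Delta>0$ and $T\ge2$.

The learner knows $\mathcal F$, the norm, $\Delta$ and $T$. In round $t$ it chooses a query $x_t$ and a recommendation $\hat x_t$ from a finite set $D$. It then observes $y_t=f_t(x_t)+z_t$, with independent $z_t\sim\mathcal N(0,1)$. We put $\Lambda=\log(2T|D|)$, and $\widetilde O,\widetilde\Theta$ hide powers of $\Lambda$.

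Continuous domains reduce to this case. If $\mathcal F$ is uniformly Hölder on $[0,1]^d$, take a grid of $\mathrm{poly}(T)$ points such that rounding changes function values by at most $T^{-3}$. Rounding an algorithm's actions then changes the law of its observations by at most $T^{-2}$ in total variation, and its regret by $O(1)$.

We study three minimax expected regrets:

- $R^{\rm tr}$ is that of the **tracking regret** $\sum_t(\max_Df_t-f_t(\hat x_t))$.
- $R^*$ is that of the **cumulative regret** $\sum_t(\max_Df_t-f_t(x_t))$.
- $R^{\rm sch}\le R^*$ is that of the cumulative regret with a **known schedule**. Here the learner is given numbers $\delta_t\ge\|f_{t+1}-f_t\|_\dagger$ in advance, and we take the worst schedule with $\sum_t\delta_t\le\Delta$. This covers a speed limit $\delta_t=\Delta/T$, and also jumps at known times.

**The Modulus.** A *design* is a distribution $p$ on $D$. Write $\|g\|_p^2=\sum_xp(x)g(x)^2$ and $\operatorname{osc}g=\max_Dg-\min_Dg$. For a symmetric convex class $G$ and real $n>0$, let
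$$\omega(G,n)=\inf_p\ \sup\{\operatorname{osc}g:\ g\in G,\ n\|g\|_p^2\le1\}.\tag{2}$$
This is the largest signal that can hide from $n$ well-placed queries. With $\delta=\Delta/T$ and $G_\tau=\{g\in\mathcal F:\|g\|_\dagger\le\delta\tau\}$, define
$$\rho_0=\omega(\mathcal F,T),\qquad \rho_1=\sup_{0<\tau\le T}\omega(G_\tau,\tau),\qquad\rho=\max\{\rho_0,\rho_1\}.\tag{3}$$
Replacing $\operatorname{osc}g$ by $\max_D|g|$ defines $\bar\omega$ and $\bar\rho$.

**Block Arguments.** Let $R^{\rm st}(G,n)$ be the minimax cumulative regret over $n$ rounds for a fixed function $b+g$. Here $g\in G$ is unknown, and $b\in\mathbb R^D$ is a known background chosen to make the problem hardest. Define
$$R^{\rm blk}=R^{\rm st}(\mathcal F,T)+\sup\sum_iR^{\rm st}\big(\{g\in2\mathcal F:\|g\|_\dagger\le r_i\},n_i\big),$$
with the supremum over block lengths $\sum_in_i\le T$ and allowances $\sum_ir_i\le\Delta$.

This dominates any sum of stationary lower bounds in which the function in block $i$ lies within $r_i$ of a known function, such as zero or the function of the previous block. The definition is generous, since changes of background are free.

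## 4 Main Results

### 4.1 Theorem Statements

Throughout, $c$ and $C$ are absolute positive constants.

**Theorem 1 (Tracking Regret).** *For every $\mathcal F$ and $\|\cdot\|_\dagger$,*
$$cT\rho\le R^{\rm tr}\le C\Lambda^2T\rho .$$

**Theorem 2 (Cumulative Regret).** *For every $\mathcal F$ and $\|\cdot\|_\dagger$,*
$$cT\rho\le R^{\rm sch}\le R^*\le C\Lambda^2T\big(\rho_0^{2/3}+\rho_1^{3/4}\big).$$

The next two results show that both ends of this range occur. A seminorm is *Hilbertian* if it comes from a semi-inner product on the subspace where it is finite.

**Theorem 3 (Hilbertian Norms).** *Let $\mathcal F$ be an RKHS unit ball and let $\|\cdot\|_\dagger$ be Hilbertian.*

*(i) $R^{\rm sch}\le\widetilde O(T\bar\rho+1)$.*

*(ii) If $\|g\|_\dagger\le1$ on $\mathcal F$, then $R^*\le\widetilde O(T\bar\rho'+1)$. Here $\bar\rho'$ is defined like $\bar\rho$, with $\sqrt{\delta\tau}$ replacing $\delta\tau$ in $G_\tau$.*

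*Moreover, suppose that $\Delta\le T$, that $\|\cdot\|_\infty\le\|\cdot\|_\dagger$, and that some $g_0\in\mathcal F$ has $\|g_0\|_\dagger\le1$ and $\operatorname{osc}g_0=\Omega(1)$. Then $R^{\rm sch}=\widetilde\Theta(T\rho)$.*

**Theorem 4 (Failure of Block Arguments).** *For every large integer $m$, there are a kernel with $k(x,x)\le1$ and a norm on $m^7$ actions with the following property. For the RKHS unit ball, $T=m^{11}$ and $\Delta=2m$,*
$$\rho_0\le2m^{-2},\qquad\rho_1\le Cm^{-4/3},\qquad R^{\rm blk}\le C\sqrt\Lambda\,Tm^{-4/3},\qquad R^{\rm sch}\ge\frac{T}{40m}.$$

By Theorem 2, these instances have $\rho=\widetilde\Theta(m^{-4/3})$ and
$$R^*=\widetilde\Theta(T\rho^{3/4})=\widetilde\Theta(T^{30/33}),\qquad R^{\rm blk}=\widetilde O(T\rho)=\widetilde O(T^{29/33}).$$
Thus the exponent $3/4$ cannot be improved, even if $T\rho$ is replaced by the best possible block argument.

### 4.2 Comparisons to Existing Bounds

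Consider the Matérn-$\nu$ kernel on $[0,1]^d$. Say that a norm has *order* $a\ge-d$ if both of the following hold:

- A fixed smooth bump, rescaled to height $1$ and width $w\le1$, has norm $O(w^{-a})$.
- Up to a constant, the norm dominates the Hölder–Zygmund norm $C^a$ if $a>0$, and the $L^{d/|a|}$ norm if $a\le0$.

The $L^p$ norm has order $-d/p$, the $C^a$ norm has order $a$, and the RKHS norm has order $\nu$. By Sobolev embedding, the $W^{s,p}$ norm has order $s-d/p$ when this is nonzero.

**Corollary 1 (Matérn Kernel).** *For a norm of order $a$ and $\Delta\le T$, the tracking regret is*
$$\widetilde\Theta\Big(T^{\frac{\nu+d}{2\nu+d}}+T\,(\Delta/T)^{\frac{\nu}{3\nu+(d-a)_+}}\Big).\tag{4}$$
*The same rate holds for $R^{\rm sch}$ if the norm is Hilbertian. It holds for $R^*$ under the RKHS norm if $\nu\le d/2$.*

- At $a=0$, (4) is the $\ell_\infty$ rate of Cai and Scarlett and of Iwazaki and Takeno.
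- At $a=\nu$, it gives both cases of Cai and Scarlett's RKHS lower bound. Their threshold $\nu=d$ is an instance of the threshold $a=d$, which belongs to the norm and not to the kernel.
- The last claim of the corollary answers their first open problem in their own model: RKHS variation can be strictly easier than $\ell_\infty$ variation.

### 4.3 Outline of Proofs

**Outline for Theorems 1 and 2.** The lower bound is a two-point test in each block. For the upper bound, no single window length need suit all of the drift. Let $P_j$ be a near-optimal linear estimator for the drift that can accumulate in $2^j$ rounds. We apply $P_{j+1}-P_j$ to the last $2^j$ observations and sum over $j$. Both operators nearly reproduce the drift in that window, so their difference nearly annihilates it. Exploring in only a fraction $q$ of the rounds multiplies the drift modulus by at most $q^{-1/3}$, which leads to the exponent $3/4$.

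**Outline for Theorem 3.** Queries must now stay near the moving optimum, so the design changes over time. We split the function into differences of ridge smoothers under the *current* design, and predict each difference by its own online regression. Each regression uses a loss that discounts drift faster than its own scale.

**Outline for Theorem 4.** There are $m$ groups of actions. Each hides one slightly better action, whose identity is faintly encoded in all later groups. Under any fixed background, sampling one suitably late group decodes almost all earlier ones. A moving background instead makes the groups competitive in order. Each code then becomes cheap to read only after it has stopped being useful, and $m$ separate searches are needed.

## 5 Open Problems

(i) *Can the schedule be removed from Theorem 3(i)?* Our analysis pays quadratically for unannounced jumps, which is why part (ii) is weaker.

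(ii) *Do block arguments fail for a classical norm?* The instances in Theorem 4 depend on $T$. For Hölder variation with the Matérn kernel, we have determined the tracking regret but not the cumulative regret.

## 6 Conclusion

One stationary modulus determines the cost of tracking the optimum under any variation norm. It controls cumulative regret up to a sharp power, and stationary lower bounds added over blocks cannot close that gap in general. Our results are statistical, and we have not addressed computational efficiency.

# Appendix

## A Note on Notation

The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants. In Section C.5 the constants may also depend on the kernel and the norm. We write $\langle\cdot,\cdot\rangle_p$ for the inner product of $\|\cdot\|_p$, and $\omega_p$ for the supremum in (2) at a given design.

## B Tools

Dividing $g$ by $\lambda\ge1$ shows that
$$\omega_p(G,n/\lambda^2)\le\lambda\,\omega_p(G,n).\tag{5}$$
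A design is *near-optimal* if $\omega_p\le2\omega$. One always exists: if $\omega=0$, scaling shows that every $g\in G$ has zero oscillation, so any design works. The same statements hold for $\bar\omega$.

**Lemma 1 (Linear Weights; after Donoho, 1994).** *Let $G\subset\mathbb R^D$ be bounded, symmetric and convex, and let $\ell$ be linear. Put $u=\sup\{\ell(g):g\in G,\ n\|g\|_p^2\le1\}$. Then some $w$ satisfies*
$$\|w\|_p\le u\sqrt n,\qquad|\ell(g)-\langle w,g\rangle_p|\le u\quad(g\in G).$$

*Proof.* The function $y\mapsto\sup\{\ell(g):g\in G,\ n\|g-y\|_p^2\le1\}$ is concave on $L^2(p)$ and finite near $0$. Let $w$ be a supergradient at $0$. Then $\ell(g)\le u+\langle w,g+e\rangle_p$ whenever $g\in G$ and $n\|e\|_p^2\le1$. Minimizing over $e$ gives
$$\ell(g)-\langle w,g\rangle_p+\|w\|_p/\sqrt n\le u.$$
Apply this to $0$ and to $\pm g$. ∎

**Lemma 2 (Clipped Means).** *Let $Z_1,\dots,Z_n$ be independent with $\mathbb EZ_i^2\le v$. Clip them at $\pm\sqrt{vn/\lambda}$. With probability at least $1-2e^{-\lambda}$, their average is within $4\sqrt{v\lambda/n}$ of $\frac1n\sum_i\mathbb EZ_i$.*

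*Proof.* Clipping at $b$ moves each mean by at most $v/b$. Bernstein's inequality bounds the remaining deviation by $\sqrt{2v\lambda/n}+4b\lambda/(3n)$. ∎

**Lemma 3 (One Block).** *Fix an algorithm, a block of $n$ rounds, the functions preceding the block, and a symmetric convex $G\subset\mathcal F$. For some $g\in G$, using $g/2$ throughout the block causes expected tracking regret at least $n\,\omega(G,n)/16$ there.*

*Proof.* Let $P_0$ be the law of the history up to the end of the block when the function in the block is zero. Let $p$ be the expected empirical distribution of the block's queries under $P_0$. Choose $g\in G$ with $n\|g\|_p^2\le1$ and $\operatorname{osc}g\ge\omega(G,n)/2$.

The laws $P_\pm$ under $\pm g/2$ satisfy $\mathrm{KL}(P_0\|P_\pm)\le1/8$. Pinsker's inequality gives $\mathrm{TV}(P_+,P_-)\le1/2$. For any recommendations, the two regrets are nonnegative and sum to $n\operatorname{osc}(g)/2$. Their respective expectations therefore sum to at least $n\operatorname{osc}(g)/4$. ∎

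## C Proofs of Main Results

### C.1 Lower Bounds in Theorems 1 and 2

Lemma 3 with $G=\mathcal F$ and $n=T$ gives $T\rho_0/16$.

For $0<\tau\le T$, let $n=\lceil\tau\rceil$. Then $\omega(G_\tau,n)\ge\omega(G_\tau,\tau)/\sqrt2$. This follows from (5) if $\tau\ge1$, and for $\tau<1$ the constraint in (2) is vacuous on both sides.

Apply Lemma 3 with $G_\tau$ to $\lfloor T/n\rfloor$ consecutive blocks, and keep the last function until time $T$. Each switch costs at most $\delta\tau$, so (1) holds. The regret is $\gtrsim T\omega(G_\tau,\tau)$.

The switching times and allowances do not depend on the algorithm. Taking $\hat x_t=x_t$ therefore gives the same bound for $R^{\rm sch}$. ∎

### C.2 Upper Bounds in Theorems 1 and 2

Assume $\rho_0>0$, since otherwise every function is constant on $D$. Fix $q\in(0,1]$ and put $\rho(q)=q^{-1/2}\rho_0+q^{-1/3}\rho_1$. We obtain tracking regret $\lesssim\Lambda^2T\rho(q)$ while exploring in each round with probability $q$.

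**The design.** By (5), $\omega(\mathcal F,qT)\le\rho(q)$. Now let $\lambda=q^{-1/3}$. If $g\in G_\tau$ and $q\tau\|g\|_p^2\le1$, then $g/\lambda\in G_{\tau/\lambda}$ and $(\tau/\lambda)\|g/\lambda\|_p^2\le1$. Hence $\omega(G_\tau,q\tau)\le\rho(q)$ for $\tau\le T$.

Let $p$ be the uniform mixture of near-optimal designs for $(\mathcal F,qT)$ and for all $(G_{2^j},q2^j)$ with $1\le2^j\le T$. By (5), for some $u\asymp\sqrt\Lambda\,\rho(q)$,
$$\omega_p(G_{2^j},q2^j)\le u,\qquad\omega_p(\mathcal F,q2^j)\le u\sqrt{T/2^j}.$$
In round $s$, draw $I_s\sim\mathrm{Bernoulli}(q)$ and, if $I_s=1$, query $x_s\sim p$. All other observations are discarded.

**The estimator.** Fix $x_0\in D$. For $t\ge2$ and $x\in D$ we estimate $\ell(f_t)$, where $\ell(g)=g(x)-g(x_0)$. Put $J=\lfloor\log_2(t-1)\rfloor$ and $u_t=u\sqrt{2T/t}$.

Set $w_0=0$. Lemma 1 supplies $w_j$ for $(G_{2^j},q2^j)$ when $1\le j\le J$, and $w_{J+1}$ for $(\mathcal F,q2^J)$. The residuals $\ell_j=\ell-\langle w_j,\cdot\rangle_p$ satisfy
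$$|\ell_j|\le u\ \text{ on }G_{2^j}\quad(0\le j\le J),\qquad|\ell_{J+1}|\le u_t\ \text{ on }\mathcal F.\tag{6}$$
The case $j=0$ holds because $q\|g\|_p^2\le1$ for all $g\in G_1$.

For each $0\le j\le J$, apply Lemma 2 to
$$Z_s=q^{-1}I_s\,(w_{j+1}-w_j)(x_s)\,y_s,\qquad t-2^j\le s<t.$$
The estimate is the sum of these $J+1$ clipped averages, and $\hat x_t$ maximizes it over $x$.

**Noise.** We have $\mathbb EZ_s^2\le2\|w_{j+1}-w_j\|_p^2/q$. This is $\lesssim2^ju^2$ for $j<J$, and $\lesssim2^Ju_t^2$ for $j=J$. Take $\lambda=3\Lambda$ in Lemma 2. With probability at least $1-1/T$, the deviations then total $\lesssim\sqrt\Lambda(\Lambda u+u_t)$, simultaneously for all $x$.

**Bias.** Let $\bar f_j$ be the average of $f_s$ over the $j$th window. Telescoping gives
$$\sum_{j=0}^J\langle w_{j+1}-w_j,\bar f_j\rangle_p-\ell(f_t)=-\ell_{J+1}(f_t)+\sum_{j=0}^J(\ell_j-\ell_{j+1})(\bar f_j-f_t).$$
The difference $\bar f_j-f_t$ lies in $2\mathcal F$. It also lies in $\lambda_{t,j}G_{2^j}$, where
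$$\lambda_{t,j}=2+\frac1{\delta2^j}\sum_{s=t-2^j}^{t-1}\|f_{s+1}-f_s\|_\dagger .$$
By (6) and $G_{2^j}\subset G_{2^{j+1}}$, the bias is at most $3u_t+2u\sum_j\lambda_{t,j}$. Each increment appears in at most $2^j$ windows of length $2^j$. Hence $\sum_t\lambda_{t,j}\le3T$ for every $j$.

**Summing up.** The regret of $\hat x_t$ is at most twice the largest estimation error. Since $\sum_tu_t\lesssim uT$, these errors total $\lesssim\Lambda^{3/2}uT\asymp\Lambda^2T\rho(q)$. Scaling gives $\operatorname{osc}f\le\sqrt T\rho_0$ on $\mathcal F$, so the first round and the failure events add at most $2\sqrt T\rho_0$.

Taking $q=1$ proves Theorem 1. For Theorem 2, query $\hat x_t$ whenever $I_t=0$. The cumulative regret is at most $2qT+C\Lambda^2T\rho(q)$, and we choose $q=\min\{1,\rho_0^{2/3}+\rho_1^{3/4}\}$. ∎

### C.3 Proof of Theorem 3

We prove (i) in Steps 1–3 and the remaining claims in Step 4. Put $\epsilon=\max\{\bar\rho,1/T\}\le1$, $\tau_j=2^j$ and $J=\lceil\log_2(2T)\rceil$.

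**Step 1: Scales.** For $0\le j\le J+1$ and $u\in\mathbb R^D$, define
$$|u|_j^2=\inf\big\{\|g\|_k^2+\|g\|_\dagger^2/(\delta\tau_j)^2:\ g|_D=u\big\},$$
omitting the second term when $\tau_j>T$. Each is a Euclidean norm on the subspace where it is finite. These norms are nonincreasing in $j$ and dominate $\max_D|u|$. An orthonormal basis therefore gives features $\phi_j(x)$ of length at most $1$.

For a measure $\mu$ on $D$, put $\Sigma_j(\mu)=\sum_x\mu(x)\phi_j(x)\phi_j(x)^\top$. We claim that
$$\log\det(I+\Sigma_j(\mu))\lesssim\Lambda\epsilon^2(\tau_j+\mu(D)).\tag{7}$$
The open unit ball of $|\cdot|_j$ lies in $G_{\tau_j}$, or in $\mathcal F$ if $\tau_j>T$. So for some design $p$, the matrix $W=I+\tau_j\Sigma_j(p)$ satisfies $\phi_j(x)^\top W^{-1}\phi_j(x)\le4\epsilon^2$ for all $x$. The left side of (7) is thus at most $\log\det W+4\epsilon^2\mu(D)$. Comparing eigenvalues gives
$$\log\det W\le(1+\log(1+\tau_j))\operatorname{tr}(I-W^{-1})\lesssim\Lambda\epsilon^2\tau_j,$$
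which proves (7).

Define the clock $c_t=t-1+\delta^{-1}\sum_{s<t}\delta_s\in[0,2T)$. For $0\le j\le J$, a *$j$-block* is a maximal set of rounds with the same value of $\lfloor c_t/\tau_j\rfloor$. These partitions are nested, there are at most $2^{J-j}$ $j$-blocks, and the $0$-blocks are singletons.

Let $f_t^{(j)}$ be the first function in the $j$-block containing $t$, and set $f_t^{(J+1)}=0$. Two functions in one $j$-block differ by at most $\sqrt5$ in $|\cdot|_j$. Also $|f_1|_{J+1}\le1$. Hence
$$\sum_{j\text{-blocks}}|f^{(j)}-f^{(j+1)}|_{j+1}^2\lesssim T/\tau_j,\qquad\sum_t|f_t-f_t^{(j)}|_j^2\lesssim T.\tag{8}$$

Let the vector $\theta$ have one component $\theta_{j,\beta}$ for each $0\le j\le J$ and each $j$-block $\beta$. With $\beta_j(t)$ the $j$-block containing $t$, define
$$(\Phi_t\theta)(x)=\sum_{j=0}^J\theta_{j,\beta_j(t)}^\top\phi_{j+1}(x).$$
Each row of $\Phi_t$ has squared length at most $\kappa:=J+1$.

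**Step 2: Prediction on prescribed sets.**

**Lemma 4.** *Fix $q\in(0,1]$, a set of rounds, and a nonempty $A_t\subset D$ for each of them. There are designs $p_t$ on $A_t$, determined by the sets up to time $t$, with the following property. If each round independently queries $x_t\sim p_t$ with probability $q$, then predictions $\hat f_t$ formed from those sets and earlier observations satisfy*
$$\sum_t\mathbb E\max_{A_t}(\hat f_t-f_t)^2\lesssim\Lambda^{10}\epsilon^2T/q.$$

*Proof.* Sums over time below run over the given rounds.

*Smoothers.* For a design $p$ and $0\le j\le J+1$, define the quadratic form
$$\mathcal E_j(g)=\min_u\ \|g-u\|_p^2+|u|_j^2/\tau_j,$$
and let $Q_jg$ be the minimizer, which is linear in $g$. Put $Q_{-1}=0$ and $\mathcal E_{-1}(g)=\|g\|_p^2$. Then $\mathcal E_{j+1}\le\mathcal E_j$. By the normal equations, the associated bilinear form is $\mathcal E_j(g,h)=\langle g-Q_jg,h\rangle_p$.

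Put $\sigma_j^2(x)=\phi_j(x)^\top(I+\tau_j\Sigma_j(p))^{-1}\phi_j(x)$. Cauchy–Schwarz gives
$$u(x)^2\le\sigma_j^2(x)\big(|u|_j^2+\tau_j\|u\|_p^2\big).$$
Both $u=Q_ig$ and $u=Q_{i+1}g$ satisfy $|u|_{i+1}^2+\tau_{i+1}\|g-u\|_p^2\le\tau_{i+1}\mathcal E_i(g)$. By the triangle inequality,
$$\big((Q_{i+1}-Q_i)g\big)(x)^2\le4\sigma_{i+1}^2(x)\,\tau_{i+1}\,\mathcal E_i(g).\tag{9}$$
For $f\in\mathcal F$ we have $\tau_{J+1}\mathcal E_{J+1}(f)\le1$, so similarly
$$(f-Q_{J+1}f)(x)^2\le5\sigma_{J+1}^2(x).\tag{10}$$

At time $t$, let $B_{j,t}(p)$ be the matrix of $\theta\mapsto\mathcal E_j(\Phi_t\theta)$. Let $\psi_{j,t}(x)$ represent the functional $\theta\mapsto((I-Q_j)\Phi_t\theta)(x)$. The minimization defining $\mathcal E_j$ is strongly convex, so $B_{j,t}$ is smooth in $p$. The envelope theorem and the definition of $\mathcal E_j$ give
$$\frac{\partial B_{j,t}}{\partial p(x)}=\psi_{j,t}(x)\psi_{j,t}(x)^\top,\qquad\sum_xp(x)\psi_{j,t}(x)\psi_{j,t}(x)^\top\preceq B_{j,t}\preceq\Phi_t^\top\mathrm{diag}(p)\Phi_t.\tag{11}$$
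In particular, $\operatorname{tr}B_{j,t}\le\kappa$.

*The design.* For $-1\le i\le J$, let $V_{i,t}=I+q\sum_{s<t}B_{i,s}(p_s)$. Define
$$\Psi_1(p)=\sum_{i=-1}^J\operatorname{tr}\big(V_{i,t}^{-1}(B_{i,t}+B_{i+1,t})\big),\qquad\Psi_2(p)=\sum_{j=0}^{J+1}\frac{\log\det(I+\tau_j\Sigma_j(p))}{\tau_j}.$$
Let $p_t$ maximize $\log(\epsilon^2+\Psi_1)+\log(\epsilon^2+\Psi_2)$ over designs on $A_t$.

Each $\Psi_r$ has nonnegative partial derivatives, whose $p$-average is at most $\Psi_r$. First-order optimality therefore gives $\partial\Psi_r/\partial p(x)\le2(\epsilon^2+\Psi_r)$ for $r=1,2$ and all $x\in A_t$. Put $v_t=2(\epsilon^2+\Psi_1(p_t))\lesssim\Lambda^2$. Using (7) for $\Psi_2$, we obtain on $A_t$ that
$$\sigma_j^2(x)\lesssim\Lambda^2\epsilon^2,\qquad\|\psi_{i,t}(x)\|^2_{V_{i,t}^{-1}}+\|\psi_{i+1,t}(x)\|^2_{V_{i,t}^{-1}}\le v_t.\tag{12}$$

Round $t$ increases $\log\det V_i$ by at least $q\operatorname{tr}(V_{i,t}^{-1}B_{i,t})/(1+\kappa)$. By (11) and Fischer's determinant inequality, the final value of $\log\det V_i$ is at most
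$$\sum_{j,\beta}\log\det\Big(I+\sum_{t\in\beta}\Sigma_{j+1}(p_t)\Big)\lesssim\Lambda^2\epsilon^2T,$$
where we used (7). Since $B_{i+1,t}\preceq B_{i,t}$, it follows that
$$\sum_tv_t\lesssim\Lambda^4\epsilon^2T/q.\tag{13}$$

*The predictor.* Let $I_s$ indicate a query in round $s$. With the smoothers taken at $p_t$, set
$$\hat\theta_{i,t}=V_{i,t}^{-1}\sum_{s<t}I_sy_s\psi_{i,s}(x_s),\qquad\hat f_t=\sum_{i=-1}^J(Q_{i+1}-Q_i)\Phi_t\hat\theta_{i,t}.$$
Then
$$\hat f_t-f_t=\sum_{i=-1}^J(Q_{i+1}-Q_i)(\Phi_t\hat\theta_{i,t}-f_t)-(f_t-Q_{J+1}f_t).\tag{14}$$
The last term is $\lesssim\Lambda\epsilon$ on $A_t$, by (10) and (12). We split each remaining term into bias and noise.

*Bias.* Fix $i$, and write $\mathcal E_{i,s}$ for the form at $p_s$. By the formula for the bilinear form, $\bar\theta_t=\mathbb E\hat\theta_{i,t}$ minimizes
$$\|\theta\|^2+q\sum_{s<t}\mathcal E_{i,s}(\Phi_s\theta-f_s).$$
Put $b_t=\Phi_t\bar\theta_t-f_t$. Round $t$ increases this minimum by
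$$\min_h\big\{h^\top V_{i,t}h+q\,\mathcal E_{i,t}(b_t+\Phi_th)\big\}\ge\frac{q\,\mathcal E_{i,t}(b_t)}{1+\kappa}.$$
The inequality follows from $\mathcal E_{i,t}(\Phi_th)\le\kappa\|h\|^2$ and Cauchy–Schwarz.

To bound the final minimum, choose $\theta$ to represent $f^{(j)}-f^{(j+1)}$ for $j\ge\max\{i,0\}$, with its other components zero. Then $\Phi_t\theta=f_t^{(\max\{i,0\})}$. For $i\ge0$ we have $\mathcal E_i(g)\le|g|_i^2/\tau_i$, and for $i=-1$ the fit is exact. By (8), the final minimum is $\lesssim T/\tau_i$.

Hence $\sum_t\mathcal E_{i,t}(b_t)\lesssim\Lambda T/(q\tau_i)$. Now (9) and (12) give
$$\sum_t\max_{A_t}\big((Q_{i+1}-Q_i)b_t\big)^2\lesssim\Lambda^3\epsilon^2T/q.$$

*Noise.* For $x\in A_t$, let $a=\psi_{i,t}(x)-\psi_{i+1,t}(x)$. The noise in the $i$th term of (14) is the centered sum of the independent variables
$$I_sy_s\,a^\top V_{i,t}^{-1}\psi_{i,s}(x_s),\qquad s<t.$$
By (11) and (12), the expected squares of the factors multiplying $y_s$ sum to at most $2v_t$. Since $V_{i,t}\succeq V_{i,s}$, each factor is at most $\sqrt{2v_tv_s}\lesssim\Lambda\sqrt{v_t}$ in absolute value.

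Given $x_s$, the observation $y_s$ is Gaussian with unit variance and mean in $[-1,1]$. Bernstein's inequality thus bounds the sum by $C\sqrt{v_t}(\sqrt\lambda+\Lambda\lambda)$ with probability at least $1-2e^{-\lambda}$. Its expected squared maximum over $A_t$ is therefore $\lesssim\Lambda^4v_t$.

Applying (13), and Cauchy–Schwarz over the $O(\Lambda)$ terms of (14), proves the lemma. ∎

**Step 3: From prediction to regret.** Let $M=\lceil\log_2(1/\epsilon)\rceil$. Run copies of Lemma 4 as layers $l=0,\dots,M$, with $q_l=2^{l-M}$. Each round starts at layer $0$ with $A^0=D$. Layer $l$ makes the round's query with probability $q_l$. Otherwise it uses its prediction $\hat f^l$ to pass on
$$A^{l+1}=\{x\in A^l:\ \hat f^l(x)\ge\max_{A^l}\hat f^l-2^{-l}\}.$$
Since $q_M=1$, some layer makes the query.

Give each layer its own independent coins, samples and noise variables, and let it use only its own observations. Conditional on the randomness of the earlier layers, the rounds and sets reaching layer $l$ are fixed. Hence Lemma 4 applies.

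In a given round, let $e_l=\max_{A^l}|\hat f^l-f_t|$. A best action of $A^l$ survives if $2e_l\le2^{-l}$. In any case, the best surviving value drops by at most $2e_l$. The drop is therefore at most $2^{l+2}e_l^2$. Also, every action in $A^{l+1}$ is within $2^{-l}+2e_l\le2^{1-l}+2^le_l^2$ of the best in $A^l$.

So each action in $A^l$ has regret at most $2^{2-l}+\sum_{l'<l}2^{l'+2}e_{l'}^2$. The expected total regret is
$$\lesssim\sum_{l=0}^M\big(2^{-l}q_lT+2^l\Lambda^{10}\epsilon^2T/q_l\big)\lesssim\Lambda^{11}\epsilon T.$$
This proves (i).

**Step 4: The remaining claims.** For (ii), use $\bar\rho'$ in place of $\bar\rho$, take the clock $c_t=t-1$, and replace $(\delta\tau_j)^2$ by $\delta\tau_j$ in $|\cdot|_j$. Two functions in a block of total variation $V$ satisfy $\|f_t-f_s\|_\dagger^2\le2V$. Their squared $|\cdot|_j$ distance is thus at most $4+2V/(\delta\tau_j)$. Summing over blocks gives (8), which was the only use of the schedule.

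For the last claim, use $\max_D|g|\le\operatorname{osc}g+\min_D|g|$. If $g\in G_\tau$ and $\tau\|g\|_p^2\le1$, then $\min_D|g|\le\min\{\tau^{-1/2},\delta\tau\}\le\delta^{1/3}$. Hence
$$\bar\rho\le\rho+\max\{T^{-1/2},\delta^{1/3}\}.$$
The function $g_0/\sqrt T$ shows that $\rho_0=\Omega(T^{-1/2})$. If $\delta^{1/3}\ge T^{-1/2}$, then $\delta^{1/3}g_0$ with $\tau=\delta^{-2/3}$ shows that $\rho_1=\Omega(\delta^{1/3})$. Thus $\bar\rho=O(\rho)$, and Theorem 2 supplies the matching lower bound. ∎

### C.4 Proof of Theorem 4

**Step 1: The instance.** Let $K=m^6$ and $D=[m]\times[K]$. *Group $s$* is $\{s\}\times[K]$, with indicator $\chi_s$. Each action $j$ receives a code $\xi_j\in\{\pm1\}^K$, and $\xi_0$ denotes the all-ones vector.

For $Z\subset[K]$ of size $m^5$, let $\langle\cdot,\cdot\rangle_Z$ be the inner product averaged over $Z$. Let $\Gamma_Z$ be the graph on $D\cup\{0\}$ that joins distinct $j,j'$ when $|\langle\xi_j,\xi_{j'}\rangle_Z|>m^{-2}$. We choose the codes so that
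$$\text{every }\Gamma_Z\text{ has at most }2K\text{ non-isolated vertices.}\tag{15}$$

Uniformly random codes achieve this. If (15) fails, some $\Gamma_Z$ contains a forest with $K$ edges. Along a fixed forest, the coordinatewise products $\xi_j\xi_{j'}$ are independent uniform sign vectors. By Hoeffding's inequality and a union bound, the failure probability is at most $2^K(mK+1)^{2K}(2e^{-m/2})^K$. This is below $1$ for large $m$.

For $j=(s,i)$, define
$$\varphi_j(s',z)=\mathbf 1\{(s',z)=j\}+m^{-3}\xi_j(z)\mathbf 1\{s'>s\}.$$
These functions form a triangular basis of $\mathbb R^D$. Define
$$\|g\|_\dagger=\min\Big\{\max_s\sum_i|a_{s,i}|+m^{-2}\max_s|c_s|:\ g=\sum_ja_j\varphi_j+\sum_sc_s\chi_s\Big\},$$
$$k(x,x')=\frac12\sum_s\chi_s(x)\chi_s(x')+\frac1{2m}\sum_j\varphi_j(x)\varphi_j(x').$$
Since $\sum_j\varphi_j(x)^2\le m$, we have $k(x,x)\le1$. Any representation of $g$ as above gives $\|g\|_k^2\le2\sum_sc_s^2+2m\sum_ja_j^2$.

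**Step 2: Cumulative regret is large.** Divide time into $m^2$ cycles, each consisting of $m$ stages of $n=m^8$ rounds. For each cycle, draw $U_1,\dots,U_m$ independently and uniformly from $[K]$. In stage $s$, use
$$f=\frac12\chi_s+\frac1{2m}\sum_{s'=1}^m\varphi_{(s',U_{s'})}.$$
Then $\|f\|_k\le1$. Changing the stage costs at most $1/(2m^2)$, and redrawing the $U$'s costs at most $1/m$. The total variation is at most $3m/2\le\Delta$, on a fixed schedule.

The codes contribute at most $1/(2m^3)$ in absolute value to any value of $f$. So in stage $s$, the best action is $(s,U_s)$. Other actions in group $s$ have regret in $[1/(4m),1/m]$. *Outside* queries, meaning those to other groups, have regret at least $1/4$.

Cycles are independent, so consider one of them. Modify the algorithm to stay in the current stage's group once it has made $n$ outside queries. Those queries have already cost at least $n/4$, and the remaining rounds cost at most $n$. The modification therefore multiplies the regret by at most $5$.

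Fix $s$ and condition on all $U_{s'}$ with $s'\ne s$. Let $P_i$ be the law of the modified algorithm's history through stage $s$ when $U_s=i$. Let $P_0$ be the law with the term $\varphi_{(s,U_s)}$ deleted.

By the end of stage $s$, let $N_i$ count the queries to $(s,i)$, and let $N_>$ count those to later groups. Then $\sum_iN_i+N_>\le2n$, so
$$\frac1K\sum_i\mathrm{KL}(P_0\|P_i)=\frac1{8m^2K}\sum_i\mathbb E_0\Big[N_i+\frac{N_>}K\Big]\le\frac{2n}{8m^2K}=\frac14 .$$
By Pinsker's and Jensen's inequalities, the expected fraction of stage $s$ spent at $(s,U_s)$ is at most $1/K+\sqrt{1/8}\le1/2$.

The modified algorithm thus loses at least $n/(8m)$ per stage. The original one loses at least $T/(40m)$ in total.

**Step 3: Every subset of actions is easy to learn.** Let $A\subset D$ be nonempty. We show that each of the following holds for a suitable design $p$ on $A$, simultaneously for all $g$, with $r=\|g\|_\dagger$:

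- (a) $\max_A|g|\le\sqrt{mK}\,\|g\|_p$.
- (b) $\max_A|g|\lesssim\sqrt K\,\|g\|_p+r/m$.
- (c) $\max_A|g|\lesssim\sqrt m\,\|g\|_p+r$.
- (d) $\max_A|g|\lesssim m^2r$.

For (a), take $p$ uniform on $A$. An optimal representation of $g$ has $|\sum_ja_j\varphi_j|\le2r$ and $|c_s|\le m^2r$. This gives (d). It also gives (c), with $p$ uniform on one action from each group that meets $A$.

For (b), suppose first that every group has fewer than $m^5$ actions in $A$. Then $|A|\le K$ and the uniform design works. Otherwise, let $s^*$ be the last group with at least $m^5$ actions in $A$, and let $Z$ index $m^5$ of them.

Call $j\in A$ *decodable* if its group precedes $s^*$ and $j$ is isolated in $\Gamma_Z$. Let $A'$ contain all non-decodable actions of $A$, plus one decodable action from each group that has one. By (15),
$$|A'|\le K+K+2K+m\le5K.$$
Let $p$ be the equal mixture of the uniform designs on $A'$ and on $\{s^*\}\times Z$. Then (b) holds on $A'$.

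For decodable $j$, put $h=\xi_j-\langle\xi_j,\xi_0\rangle_Z\,\xi_0$. Then $|h|\le2$, $\langle h,\xi_0\rangle_Z=0$ and $\langle h,\xi_j\rangle_Z\ge1/2$. Also $|\langle h,\xi_{j'}\rangle_Z|\le2m^{-2}$ for $j'\ne j$. On group $s^*$,
$$g(s^*,z)=c_{s^*}+a_{s^*,z}+m^{-3}\sum_{j'\text{ in groups }<s^*}a_{j'}\xi_{j'}(z).$$
Taking the inner product with $h$ and using $\sum_{j'}|a_{j'}|\le mr$ gives
$$\tfrac12m^{-3}|a_j|\le2\sqrt2\,\|g\|_p+2rm^{-5}+2rm^{-4}.$$
Hence $|a_j|\lesssim\sqrt K\|g\|_p+r/m$.

If $j$ lies in group $s$, then $|g(j)-c_s-a_j|\le r/m^2$. Comparing $j$ with the decodable action of its group in $A'$ eliminates $c_s$ and proves (b).

Now let $H_\tau=\{g\in2\mathcal F:\|g\|_\dagger\le\delta\tau\}$, where $\delta=2m^{-10}$. Write $\bar\omega_A$ for $\bar\omega$ with $A$ in place of $D$. Apply (d) for $\tau\le m^4$, (c) up to $m^{26/3}$, (b) up to $m^{29/3}$, and (a) beyond. This gives
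$$\bar\omega_A(H_\tau,\tau)\lesssim m^{-4/3}\ \text{ for all }\tau>0,\qquad\bar\omega_A(\mathcal F,T)\le m^{-2},\tag{16}$$
where the second bound is from (a). Taking $A=D$ proves the claims about $\rho_0$ and $\rho_1$.

**Step 4: Every block argument is small.** For symmetric convex $G\subset2\mathcal F$ and integers $n\le3T$, we claim that
$$R^{\rm st}(G,n)\lesssim\sqrt\Lambda\,n\,u,\qquad u:=\max_A\bar\omega_A(G,n).\tag{17}$$
Scaling shows that $|g|\le2\sqrt n\,u$ on $G$. First discard every action whose known background is more than $4\sqrt n\,u$ below the largest. A best action remains, and all remaining actions have regret at most $8\sqrt n\,u$.

Then proceed in phases of lengths $2^l$, $l=0,1,\dots$. In each phase, sample from a near-optimal design for the surviving set and subtract the background from the observations. By (5) and Lemmas 1 and 2, all surviving values are estimated to within
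$$e_l=C\sqrt\Lambda\,u\sqrt{n/2^l},$$
with failure probability at most $1/n$ over all phases. Discard the actions whose estimates are more than $2e_l$ below the best estimate.

Outside the failure event, a best action survives, and the next phase has regret at most $4e_l$ per round. Summing over phases proves (17).

Finally, a block with parameters $(n_i,r_i)$ is no harder than the class $H_{n_i'}$ with horizon $n_i'=n_i+\lceil r_i/\delta\rceil$. Since $\sum_in_i'\le3T$, (16) and (17) give $R^{\rm blk}\lesssim\sqrt\Lambda\,Tm^{-4/3}$. ∎

### C.5 Proof of Corollary 1

We use three standard facts (Bull, 2011; Triebel, 2006):

- The Matérn RKHS is norm-equivalent to $H^{\nu+d/2}$, which embeds in $C^\nu$.
- A smooth bump of height $h$ and width $w$ has RKHS norm $\lesssim hw^{-\nu}$.
- On a cube of side $w$, a function $g$ is uniformly within $O(w^s\|g\|_{C^s})$ of a polynomial of bounded degree.

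All norms on such polynomials are equivalent. Hence, for $s>0$, $1\le p\le\infty$ and $w\le1$,
$$\|g\|_\infty\lesssim w^{-d/p}\|g\|_{L^p}+w^s\|g\|_{C^s}.\tag{18}$$
Take a grid as in Section 3, of spacing $o(1/T)$, and use the uniform design. For $g\in\mathcal F$ and $\tau\le T$, the constraint in (2) then implies $\|g\|_{L^2}\lesssim\tau^{-1/2}$.

Put
$$a'=\min\{a,d\},\qquad\epsilon=\delta^{\frac{\nu}{3\nu+d-a'}},\qquad w_0=\epsilon^{1/\nu},\qquad\tau_0=w_0^{-d}\epsilon^{-2},$$
so that $\delta\tau_0=\epsilon w_0^{-a'}$.

**Upper bound on $\bar\rho$.** Taking $p=2$, $s=\nu$ and $w=T^{-1/(2\nu+d)}$ in (18) gives $\bar\omega(\mathcal F,T)\lesssim T^{-\nu/(2\nu+d)}$. For $g\in G_\tau$ with $\|g\|_{L^2}\lesssim\tau^{-1/2}$, we obtain $\|g\|_\infty\lesssim\epsilon$ in each of four cases:

- If $\tau\ge\tau_0$, use $p=2$, $s=\nu$ and $w=w_0$.
- If $\tau\le\tau_0$ and $a\le0$, use $p=d/|a|$, $s=\nu$ and $w=w_0$.
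- If $\epsilon^{-2}\le\tau\le\tau_0$ and $a>0$, use $p=2$, $s=a'$ and $w=(\tau\epsilon^2)^{-1/d}\ge w_0$. Here $\delta\tau w^{a'}=\delta\epsilon^{-2}w^{a'-d}\le\epsilon$.
- If $\tau\le\epsilon^{-2}$ and $a>0$, then $\|g\|_\infty\lesssim\delta\tau\le\epsilon$.

**Lower bound on $\rho$.** Take $\asymp w^{-d}$ disjoint bumps of height $h$ and width $w$. For any design $p$, one of them has $\|g\|_p^2\lesssim h^2w^d$. With $w=T^{-1/(2\nu+d)}$ and $h$ a small multiple of $w^\nu$, this gives $\rho_0\gtrsim T^{-\nu/(2\nu+d)}$.

Next let $h$ be a small multiple of $\epsilon$. Use $(w,\tau)=(w_0,\tau_0)$ if $a\le d$, and $(w,\tau)=(1,\epsilon^{-2})$ otherwise. The bumps lie in $G_\tau$, so $\rho_1\gtrsim\epsilon$ if $\tau\le T$. If $\tau>T$, then $\epsilon\le T^{-\nu/(2\nu+d)}\lesssim\rho_0$.

Since $\rho\le2\bar\rho$, both are of order $T^{-\nu/(2\nu+d)}+\epsilon$. Theorems 1, 2 and 3(i) give the first two claims.

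**The RKHS norm without a schedule.** Let $a=\nu\le d/2$, so that $\delta\tau_0=1$. We bound $\bar\rho'$, for which the constraint is $\|g\|_k^2\le\delta\tau$. The case $\tau\ge\tau_0$ is unchanged. For $\epsilon^{-2}\le\tau\le\tau_0$, the same choice of $w$ gives
$$w^{2\nu}\delta\tau=\delta\epsilon^{-2}w^{2\nu-d}\le\delta\epsilon^{-2}w_0^{2\nu-d}=\epsilon^2 .$$
For $\tau\le\epsilon^{-2}$, we have $\|g\|_\infty^2\le\delta\epsilon^{-2}\le\epsilon^2$. Hence $\bar\rho'\lesssim T^{-\nu/(2\nu+d)}+\epsilon$, and Theorems 2 and 3(ii) give the last claim. ∎
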